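# Sharp Thresholds for Deterministic Manipulation Guarantees in Online Strategic Linear Classification with Unknown Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how often a deterministic online learner that announces linear classifiers must either misclassify an agent or induce manipulation. True features lie in the Euclidean ball of radius $D$ in $\mathbb R^d$ and have margin $\gamma$. Each agent's cost is an unknown norm dominating $c\|\cdot\|_2$, and the learner knows $c$, $D$ and $\gamma$. For one known norm, Shen, Ho-Nguyen, Giang-Tran and Kılınç-Karzan bounded the number of manipulations when the margin exceeds $2/c$. We show that for one unknown norm with a shared tie-breaking rule, $\gamma>1/c$ is necessary and sufficient, and the bound is dimension-free. When agents' norms may differ and $D\ge 3/c$, the threshold for a dimension-free bound is exactly
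$$\frac{2/c}{1+(cD)^{-2}}.$$
Strictly between these two thresholds, some classifier causes neither mistakes nor manipulations, and mistakes alone admit a dimension-free bound. Nevertheless, two fixed norms can force $\exp(\Omega(d))$ rounds with a mistake or a manipulation. For ellipsoidal norms of distortion at most $\kappa$, the threshold tends to $\max\{1,2-2/\kappa\}/c$ as $D\to\infty$.

## 1 Introduction

A lender who publishes an approval rule invites applicants to adjust their records to meet it. This can do harm in two ways. Unqualified applicants may be approved, and qualified applicants may have to pay for adjustments that serve no purpose. Mistake bounds ignore the second harm, since a qualified applicant who manipulates still receives the correct label.

Shen et al. (2024) control both harms in the online setting. In their model every agent pays $c$ times the distance moved, measured in a single norm known to the learner. If this norm and its dual are strictly convex, their strategic max-margin algorithm makes finitely many mistakes at any positive margin. It also induces finitely many manipulations if the margin exceeds $2/c$.

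We determine how far the manipulation guarantee can be extended, in the margin it needs and in what it assumes about costs. The two extensions conflict. With a shared cost, the required margin can be halved, even if the cost is unknown. With two different unknown costs, a margin of almost $2/c$ is needed to avoid an exponential dependence on the dimension. This obstruction appears in a range where accuracy alone is easy.

### 1.1 Literature

Strategic classification was formulated by Hardt et al. (2016). Dong et al. (2018) and Chen et al. (2020) study Stackelberg regret for online linear classifiers with unknown agent behavior. Ahmadi et al. (2021) prove mistake bounds for the strategic perceptron. They also treat Euclidean costs whose scale is unknown or varies slightly among agents. Ahmadi et al. (2024) and Hutton et al. (2026) bound mistakes and regret for manipulation graphs. These performance measures do not charge for manipulation by correctly classified agents.

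Losses that do charge for it appear in the batch setting in Lechner and Urner (2022) and Lechner et al. (2023). Hu et al. (2019) examine groups with different costs. To our knowledge, the best previous bounds on the number of manipulations in online linear classification are those of Shen et al. (2024). Their examples show that their assumptions are needed for their algorithms, whereas our lower bounds cover every deterministic learner.

The closest lower bounds are due to Shao et al. (2023). They show that unknown personalized manipulations can force a number of mistakes linear in the size of a finite hypothesis class. Like them, we use feedback that rules out very few hypotheses in each round, a method that goes back to Angluin (1990). Our construction must do this for halfspaces with a margin, in a regime where mistakes can be kept small. It therefore relies on rounds in which the prediction is correct.

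### 1.2 Outline and contributions

Section 2 describes the model. We call a round a *failure* if it contains a mistake or a manipulation. Section 3 gives an algorithm that uses no information about the directions in which agents move. For deterministic learners and arbitrary sequences of agents, our results are as follows.

- **One unknown cost.** If all agents share a norm and a tie-breaking rule, and $\gamma>1/c$, the number of failures has a dimension-free bound (Theorem 1). Strict convexity is not needed. No finite bound exists for $\gamma\le1/c$ (Proposition 1).
- **Private costs.** For $D\ge3/c$, there is a dimension-free bound above $\gamma_{\rm priv}:=(2/c)/(1+(cD)^{-2})$. For $1/c<\gamma<\gamma_{\rm priv}$, the optimal number of failures is $\exp(\Theta(d))$. The lower bound uses one norm for each label (Theorem 2 and Corollary 1).
- **Bounded distortion.** For private ellipsoidal norms between $c\|\cdot\|_2$ and $\kappa c\|\cdot\|_2$, there is a dimension-free bound above $\gamma_\kappa:=\max\{1,2-2/\kappa\}/c$. For $1/c<\gamma<\gamma_\kappa$ and large enough $D$, independent of $d$, the number of failures is again exponential (Theorems 1 and 2).
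- **Fixed dimension.** With private costs, fixed $d\ge2$, fixed $D\ge5/c$ and $\gamma=(1+\eta)/c$, the optimal number of failures grows as $\eta^{-(d-1)}$ when $\eta\to0$, up to a logarithmic factor (Proposition 2 and Theorem 3).

Section 4 proves the upper bounds and Section 5 the lower bounds.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm and $e$ for the first coordinate vector of $\mathbb R^d$. We set $\alpha:=2/c$. The symbol $\preceq$ denotes the positive semidefinite order.

## 2 Problem Setting

In round $t$ the learner announces a classifier $(y_t,\theta_t)$, which accepts $x$ if and only if $y_t^\top x\ge\theta_t$. The vector $y_t$ is a unit vector, or zero for the two constant classifiers. An agent with true features $A_t$ and label $\ell_t\in\{\pm1\}$ reports $r_t$ and is classified. The learner then observes $(r_t,\ell_t)$.

### 2.1 Costs and agent responses

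**Assumption 1 (Costs).** Agent $t$ gains $2$ from acceptance and pays $N_t(r_t-A_t)$, where $N_t$ is a norm with $N_t\ge c\|\cdot\|$. The learner knows $c$ but not $N_t$.

Consider an agent with norm $N$. For a unit vector $y$, let $v(y)$ be the agent's choice of maximizer of $y^\top u$ over $\{u:N(u)\le2\}$, and let $h(y):=y^\top v(y)$. Then $\|v(y)\|\le\alpha$ and $0<h(y)\le\alpha$. As in Shen et al. (2024), indifferent agents manipulate, so the best response is
$$
r=\begin{cases}A+\dfrac{\theta-y^\top A}{h(y)}\,v(y),&\text{if }0<\theta-y^\top A\le h(y),\\[4pt] A,&\text{otherwise.}\end{cases}\tag{1}
$$
Nobody manipulates against a constant classifier. We will often read (1) backwards:
$$
\text{if } y^\top r=\theta \text{ and } s\in(0,1],\text{ then the agent at } r-s\,v(y)\text{ manipulates and reports } r.\tag{2}
$$

We distinguish three cost models.

- Costs are *common* if all agents have the same norm and the same selection $v(\cdot)$.
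- Costs are *private* if only Assumption 1 is imposed.
- Costs are *ellipsoidal with distortion at most $\kappa$* if $N_t(x)=c\sqrt{x^\top\Sigma_t^{-1}x}$ with $\kappa^{-2}I\preceq\Sigma_t\preceq I$.

For an ellipsoidal cost with matrix $\Sigma$,
$$
h(y)=\alpha\sqrt{y^\top\Sigma y},\qquad v(y)=\alpha\,\Sigma y/\sqrt{y^\top\Sigma y}.\tag{3}
$$

### 2.2 Margins, truthfulness and accuracy

**Assumption 2 (Margin).** There is an affine function $f(x)=y_*^\top x+b_*$, with $\|y_*\|=1$ and $|b_*|\le D$, such that $\|A_t\|\le D$ and $\ell_tf(A_t)\ge\gamma$ for all $t$. The learner knows $D$ and $\gamma$, where $0<\gamma\le D$.

The conditions $|b_*|\le D$ and $\gamma\le D$ are automatic if both labels occur. Assumptions 1 and 2 hold throughout. The next proposition collects three elementary benchmarks.

**Proposition 1.**

(a) If $\gamma>1/c$, the classifier $(y_*,\gamma-b_*)$ has no failures, even with private costs.

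(b) If $\gamma\le1/c$, any deterministic learner can be made to fail in every round, even with the known common cost $c\|\cdot\|$.

(c) If $\gamma>1/c$, some deterministic learner makes at most $4(D+\alpha)^2/(\gamma-1/c)^2$ mistakes, even with private costs.

*Proof.* (a) Positive agents are accepted where they stand. Negative agents are at distance at least $2\gamma>\alpha$ from the accepted region.

(b) Consider a positive agent at $\gamma e$ and a negative agent at $-\gamma e$. If the first is accepted without moving, the second can obtain acceptance because $2\gamma\le\alpha$. So every classifier fails on one of them.

(c) Run the ordinary perceptron on the vectors $(r_t,D+\alpha)$ and announce its current halfspace. By Novikoff (1962), if the vectors $x$ on which it errs satisfy $\|x\|\le X$ and $\ell\,w^\top x\ge\mu>0$ for a fixed $w$, it errs at most $X^2\|w\|^2/\mu^2$ times.

A misclassified positive agent has not moved, so $f(r_t)\ge\gamma$. Every negative agent has $f(r_t)\le-\gamma+\alpha$. We may therefore take $w=(y_*,(b_*-\alpha/2)/(D+\alpha))$ and $\mu=\gamma-\alpha/2$, with $\|w\|^2\le2$ and $X^2=2(D+\alpha)^2$. ∎

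## 3 Algorithm

The algorithms of Ahmadi et al. (2021) and Shen et al. (2024) replace a report by a proxy computed from $v(y)$. We cannot compute such a proxy. Instead we hold $y$ fixed and bisect on $\theta$ until a positive report lies at most slightly above a negative one in direction $y$. Their difference then drives a perceptron step.

The initialization, and the use of a difference of oppositely labeled points, follow Shen et al. (2024). Ahmadi et al. (2021) also combine the perceptron with a one-dimensional search, in their case over the scale of the cost.

**Algorithm 1.** The inputs are $g>0$ and $R:=2(D+\alpha)$.

*Initialization.* Accept everyone until a negative agent arrives, and call its features $A^-$. Then reject everyone until a positive agent arrives, and call its features $A^+$. Set $y=(A^+-A^-)/\|A^+-A^-\|$.

Repeat the following *phase*.

1. Set $r^+=A^+$ and $r^-=A^-$.
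2. While $y^\top(r^+-r^-)>g/4$, announce $(y,\theta)$ with $\theta=y^\top(r^++r^-)/2$, and observe $(r,\ell)$.
   - If $\ell=+1$ and $y^\top r\le\theta$, replace $r^+$ by $r$.
   - If $\ell=-1$ and $y^\top r\ge\theta$, replace $r^-$ by $r$.
3. Replace $y$ by the unit vector in the direction of $y+\frac{g}{2R^2}(r^+-r^-)$.

## 4 Performance Guarantees

### 4.1 Preliminaries

**Lemma 1.** Let $0<g\le2\gamma$. The initialization has at most two failures, and each phase has at most $\lceil\log_2(8D/g)\rceil$.

Suppose in addition that every completed phase with $y_*^\top y\ge\gamma/D$ ends with
$$y_*^\top(r^+-r^-)\ge g.\tag{4}$$
Then at most $5R^2/g^2$ phases are completed.

*Proof.* The initialization has no manipulations and at most two mistakes. In step 2, a positive agent who is rejected or manipulates has $y^\top r\le\theta$. A negative agent who is accepted or manipulates has $y^\top r\ge\theta$. So every failure causes a replacement. Each replacement leaves $y^\top(r^+-r^-)$ at no more than half its previous value. This quantity starts at no more than $2D$, which gives the bound for one phase.

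For the second claim, let $C=y_*^\top y$. Initially $C\ge2\gamma/(2D)$. Consider a completed phase with $C\ge\gamma/D$, and put
$$z=r^+-r^-,\qquad \lambda=\frac{g}{2R^2},\qquad x=\frac{g^2}{4R^2}\le\frac14.$$
Since $y^\top z\le g/4$ and $\|z\|\le R$,
$$\|y+\lambda z\|^2\le1+\lambda g/2+\lambda^2R^2=1+2x\le(1+x)^2.$$
By (4), $y_*^\top(y+\lambda z)\ge C+2x>0$. The new value of $C$ is therefore at least
$$\frac{C+2x}{1+x}\ge C+\frac{x}{1+x}\ge C+\frac{g^2}{5R^2}.$$
Thus $C\ge\gamma/D$ persists, and the claim follows from $C\le1$. ∎

The next lemma limits how much two ellipsoidal agents can disagree about the best move.

**Lemma 2.** Let $k=1/\kappa$. For an ellipsoidal cost of distortion at most $\kappa$ and a unit vector $y$,
$$\|v(y)-\alpha\sqrt k\,y\|\le\alpha(1-k).$$

*Proof.* Let $p=\sqrt{y^\top\Sigma y}$. As in the usual proof of the Kantorovich inequality, $(I-\Sigma)(\Sigma-k^2I)\succeq0$ gives $y^\top\Sigma^2y\le(1+k^2)p^2-k^2$. By (3),
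$$\|v(y)/\alpha-\sqrt k\,y\|^2\le1+k^2+k-\Big(\frac{k^2}{p^2}+\sqrt k\,p+\sqrt k\,p\Big).$$
The three terms in parentheses have product $k^3$, so their sum is at least $3k$. The right side is thus at most $(1-k)^2$. ∎

### 4.2 Dimension-free bounds

**Theorem 1.** Choose $g$ from the table below, and suppose that $g>0$. Then Algorithm 1 has at most
$$2+\Big(1+\frac{20(D+\alpha)^2}{g^2}\Big)\Big\lceil\log_2\frac{8D}{g}\Big\rceil$$
failures.

| Costs | $g$ | $g>0$ if and only if |
|---|---|---|
| (a) common | $2\gamma-\alpha$ | $\gamma>1/c$ |
| (b) private, with $D\ge1/c$ | $2\gamma-\alpha\big(1+\sqrt{1-\gamma^2/D^2}\big)$ | $\gamma>\gamma_{\rm priv}$ |
| (c) ellipsoidal, distortion at most $\kappa$ | $2\gamma-\alpha\max\{1,2-2/\kappa\}$ | $\gamma>\gamma_\kappa$ |

*Proof.* By Lemma 1 it suffices to verify (4). Let $u^\pm$ be the displacement of $r^\pm$ from the true features of the agent who supplied it. Since $y$ is fixed during the phase, $u^\pm=s^\pm v^\pm(y)$, where $s^\pm\in[0,1]$ and $v^\pm$ is that agent's selection. Assumption 2 gives
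$$y_*^\top(r^+-r^-)\ge2\gamma-y_*^\top(u^--u^+).$$
We bound the last term in each model.

(a) Here $v^+=v^-=v$, so $y_*^\top(u^--u^+)\le|y_*^\top v(y)|\le h(y_*)\le\alpha$.

(b) Write $y_*=Cy+p$ with $p\perp y$ and $C\ge\gamma/D$. Since $y^\top u^+\ge0$,
$$-y_*^\top u^+\le\alpha\|p\|\le\alpha\sqrt{1-\gamma^2/D^2}.$$
Also $y_*^\top u^-\le\alpha$. For the last column, $g>0$ holds exactly when $2\gamma>\alpha$ and $\gamma(4+\alpha^2/D^2)>4\alpha$. The second inequality says $\gamma>\gamma_{\rm priv}$, and it implies the first when $D\ge1/c$.

(c) Both displacements lie in the triangle with vertices $0$, $v^+(y)$ and $v^-(y)$. Two of its sides have length at most $\alpha$. By Lemma 2, the third has length at most $2\alpha(1-1/\kappa)$. The diameter of a triangle is its longest side. ∎

**Remark 1.** The proof of (a) works for any $0<g\le2\gamma-h(y_*)$. In the setting of Shen et al. (2024), the cost is $c'\|\cdot\|_\circ$ and the margin $d_*$ is measured in the norm $\|\cdot\|_\circ$. Writing $\|\cdot\|_\circ^*$ for the dual norm, we have $\gamma=d_*\|y_*\|_\circ^*$ and $h(y_*)=(2/c')\|y_*\|_\circ^*$. Hence a finite manipulation bound holds for every norm once $d_*>1/c'$. Unlike their max-margin algorithm, ours needs $g$ and $R$ as inputs, and we do not claim that it converges to the maximum margin classifier.

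### 4.3 A finite bound for every margin above $1/c$

**Proposition 2.** Let costs be private and $\gamma=(1+\eta)/c$ with $\eta>0$. Some deterministic learner has at most
$$2+2d\,(1+4cD/\eta)^{d-1}\lceil\log_2(4cD/\eta)\rceil$$
failures.

*Proof.* Let $g=2\gamma-\alpha=2\eta/c$ and $\delta=g/(4D)$. Take a maximal $\delta$-separated subset of the unit sphere. The balls of radius $\delta/2$ around its points have disjoint interiors and lie in the shell with radii $1\pm\delta/2$. Comparing volumes, the subset has at most $2d(1+2/\delta)^{d-1}$ points.

Initialize as in Algorithm 1, and run steps 1 and 2 with $y$ equal to each of these points in turn. One of them satisfies $\|y-y_*\|\le\delta$. For that point we always have
$$y^\top(r^+-r^-)\ge2\gamma-2D\delta-\alpha=g/2,$$
so its phase never ends. The first part of Lemma 1 gives the bound. ∎

## 5 Necessity of the Margin Conditions

Suppose that $y$ makes an acute angle $\varphi$ with $y_*$. While moving toward acceptance, a negative agent can raise $f$ by almost $\alpha$, and a positive agent can lower $f$ by almost $\alpha\sin\varphi$. If $2\gamma<\alpha(1+\sin\varphi)$, the two can submit the same report.

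The initialization guarantees $\cos\varphi\ge\gamma/D$. We show that below $\gamma_{\rm priv}$, the reports can withhold any further information for exponentially many rounds. In the lemma and all proofs of this section, we rescale lengths so that $\alpha=1$, that is, $c=2$.

### 5.1 Preliminaries

For a unit vector $u$ and $k\in(0,1]$, let $N_{u,k}$ be the ellipsoidal norm with $\Sigma=k^2I+(1-k^2)uu^\top$. Its distortion is at most $1/k$. With $p=u^\top y$, (3) becomes
$$h(y)^2=p^2+k^2(1-p^2),\qquad v(y)=\frac{k^2y+(1-k^2)p\,u}{h(y)}.\tag{5}$$
Thus $|p|\le h(y)\le|p|+k$. For $p>0$ we also get $\|v(y)-u\|\le(k^2+h(y)-p+k^2p)/h(y)$. In particular,
$$h(y)\le|u^\top y|+k,\qquad\text{and}\qquad\|v(y)-u\|\le\frac{3k}{u^\top y}\ \text{ if }u^\top y>0.\tag{6}$$

We use the following cap estimate (Ball, 1997, Lemma 2.2). If $\xi$ is uniform on the unit sphere of $\mathbb R^n$, $\|w\|\le1$ and $0<\delta<1$, then
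$$\mathbb P(|w^\top\xi|>\delta)\le2\exp(-n\delta^2/2).\tag{7}$$

**Lemma 3 (Hidden direction).** Let $d\ge2$, $\rho,\delta\in(0,1)$ and $\sigma=\sqrt{1-\rho^2}$. Let $0<L<a$ and $m\in\mathbb R$. For each unit vector $\xi\perp e$, put $y_*=\rho e+\sigma\xi$ and $b_*=0$. Let $N_+,N_-$ be ellipsoidal costs depending on $\xi$, with associated maps $v_\pm,h_\pm$. Suppose that for every $\xi$:

- **(H1)** $\rho(a-L)-L\delta>\gamma$, $\ a+L<D$, $\ |m|<a$ and $|m|+1\le D$.
- **(H2)** $h_+(y)\le L$ for every unit $y$ with $|\xi^\top y|\le\delta$.
- **(H3)** For every unit $y$ with $|\xi^\top y|\le\delta$ and $e^\top y\ge L/a$,
$$\rho m-y_*^\top v_-(y)\le-\gamma\qquad\text{and}\qquad\rho m-y_*^\top v_+(y)\ge\gamma.$$

Then for every deterministic learner there are a vector $\xi$ and a sequence of agents satisfying Assumption 2 on which the first $T=\lfloor\frac14\exp((d-1)\delta^2/2)\rfloor$ rounds are all failures. In this sequence, every agent with label $\ell$ has cost $N_\ell$.

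*Proof.* We define a *script* that assigns a report and a label to each classifier $(y,\theta)$, without reference to $\xi$. We show that whenever $|\xi^\top y|\le\delta$, some agent with the scripted label $\ell$ and cost $N_\ell$ gives the scripted report and causes a failure. Its true features will lie in the convex set
$$\mathcal C_\ell=\{A:\|A\|\le D,\ \ell\,y_*^\top A\ge\gamma\}.$$

Let $q_\pm=\pm ae$. By (H1), $q_\ell\in\mathcal C_\ell$. If $y=0$, the script presents whichever of $q_\pm$ is misclassified. Otherwise let $H=\{x:y^\top x=\theta\}$. There are three cases. If both labels qualify within a case, the script chooses $+1$.

*Case 1: some $q_\ell$ is within distance $L$ of $H$.* The script gives label $\ell$ and reports the projection $r=q_\ell+\tau y$ of $q_\ell$ onto $H$, where $|\tau|\le L$. Since $|y_*^\top y|\le\rho+\delta$, (H1) gives
$$\|r\|<D,\qquad \ell\,y_*^\top r\ge\rho a-L(\rho+\delta)>\gamma.$$
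So $r-s\,v_\ell(y)\in\mathcal C_\ell$ for small $s>0$. By (2), the agent at this point manipulates and reports $r$.

*Case 2: both points are farther than $L$ from $H$, and some $q_\ell$ is on the wrong side.* The script presents $(q_\ell,\ell)$. An agent at $q_-$ on the accepted side does not move. An agent at $q_+$ on the rejected side cannot reach $H$, by (H2). Either way the report is $q_\ell$ and the learner makes a mistake.

*Case 3: both points are farther than $L$ from $H$ and on the correct side.* Then $a\,e^\top y>L+|\theta|$. Hence $e^\top y>L/a$, and $H$ contains a point $r=xe$ with $|x|<a$. The script reports $r$, with label $\ell=-1$ if $x\le m$ and $\ell=+1$ otherwise. Set
$$s=\frac{a-\ell x}{a-\ell m}\in(0,1].$$
Then
$$r-s\,v_\ell(y)=(1-s)\,q_\ell+s\,\big(me-v_\ell(y)\big).$$
The point $me-v_\ell(y)$ has norm at most $|m|+1\le D$, so it belongs to $\mathcal C_\ell$ by (H3). By convexity, $r-s\,v_\ell(y)\in\mathcal C_\ell$. By (2), the agent at this point manipulates and reports $r$.

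Now run the learner against the script for $T$ rounds. The vectors $y_1,\dots,y_T$ that it announces do not depend on $\xi$. By (7) and a union bound, a uniformly random unit $\xi\perp e$ satisfies $|\xi^\top y_t|\le\delta$ for all $t\le T$ with probability at least $1/2$. Fix such a $\xi$. The agents constructed above reproduce the script, so the learner announces the same classifiers against them and fails in every round. ∎

### 5.2 Two costs force exponentially many failures

**Theorem 2.** Fix parameters satisfying one of the following conditions.

(a) $D\ge3/c$ and $1/c<\gamma<\gamma_{\rm priv}$.

(b) $\kappa>2$, $\ 1/c<\gamma<\gamma_\kappa$ and $D\ge512\,\kappa\alpha^4/(\gamma_\kappa-\gamma)^3$.

Then there is $\delta>0$, independent of $d$, such that for all $d\ge2$, every deterministic learner has at least $\lfloor\frac14\exp((d-1)\delta^2/2)\rfloor$ failures on some sequence of agents. In this sequence the positive agents share one ellipsoidal norm and the negative agents share another. The distortion of these norms is bounded independently of $d$ in (a), and is at most $\kappa$ in (b).

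*Proof of (a).* We verify the hypotheses of Lemma 3. After rescaling, $D\ge3/2$ and $\bar\gamma:=\gamma_{\rm priv}=4D^2/(4D^2+1)$. Put
$$\varepsilon=\bar\gamma-\gamma\in(0,\tfrac12),\qquad \rho=\frac{\bar\gamma}{D},\qquad m=\frac1{4D}.$$
Direct calculation gives $\sigma=2\bar\gamma-1$ and $\rho m=1-\bar\gamma$. Hence
$$\rho m-1=-\bar\gamma,\qquad\rho m+\sigma=\bar\gamma.\tag{8}$$
Choose
$$L=\frac\varepsilon4,\quad a=D-2L,\quad\beta=\frac L4,\quad\delta=\frac{L\min\{\beta,\rho\}}{2a},\quad k=\frac{\varepsilon\delta}6.$$
Let $N_\pm=N_{u_\pm,k}$, where
$$u_-=y_*,\qquad u_+=\beta e-\sqrt{1-\beta^2}\,\xi.$$

For (H1), we have
$$\rho(a-L)-L\delta=\bar\gamma-3\rho L-L\delta>\bar\gamma-4L=\gamma.$$
Also $a+L=D-L<D$. The remaining inequalities follow from $m\le1/6$, $L<1/8$ and $D\ge3/2$.

For (H2), (6) gives $h_+(y)\le\beta+\delta+k\le2\beta\le L$.

For (H3), let $e^\top y\ge L/a$ and $|\xi^\top y|\le\delta$. Then $u_\pm^\top y\ge\min\{\beta,\rho\}L/a-\delta=\delta$. By (6), $\|v_\pm(y)-u_\pm\|\le\varepsilon/2$. Moreover,
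$$y_*^\top u_-=1,\qquad y_*^\top u_+=\rho\beta-\sigma\sqrt{1-\beta^2}\le-\sigma+2\beta.$$
Together with (8), these give
$$\rho m-y_*^\top v_-(y)\le-\bar\gamma+\frac\varepsilon2\le-\gamma,\qquad\rho m-y_*^\top v_+(y)\ge\bar\gamma-2\beta-\frac\varepsilon2\ge\gamma.\qquad∎$$

*Proof of (b).* Put $k=1/\kappa$ and $\varepsilon=1-k-\gamma\in(0,1/2)$. After rescaling, $D\ge512\kappa/\varepsilon^3$. Choose
$$\rho=\frac\varepsilon4,\quad m=0,\quad a=\frac{256\kappa}{\varepsilon^3},\quad L=a-\frac8\varepsilon,\quad\delta=\frac1a.$$
Let $N_\pm=N_{u_\pm,k}$, where $u_\pm=(\sqrt k\,e\mp\xi)/\sqrt{1+k}$.

Condition (H1) holds because $\rho(a-L)-L\delta>2-1>\gamma$ and $a+L<2a\le D$. Condition (H2) holds because $h_+\le1\le L$.

For (H3), first take $y=e$. By (5),
$$h_\pm(e)=\sqrt k,\qquad v_\pm(e)=\sqrt k\,e\mp(1-k)\xi.$$
These are antipodal points of the ball in Lemma 2. Since $\sigma\ge1-\rho$,
$$\mp y_*^\top v_\pm(e)\ge\sigma(1-k)-\rho\ge1-k-2\rho=\gamma+\varepsilon/2.\tag{9}$$

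Now let $y$ be a unit vector with $e^\top y\ge L/a$. Then $\|y-e\|^2\le2(a-L)/a=\varepsilon^2k/16$. For either cost, $v(y)$ is obtained by normalizing $\Sigma^{1/2}y$ and then applying the contraction $\Sigma^{1/2}$. Any nonzero vectors $z,z'$ satisfy
$$\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\frac{2\|z-z'\|}{\|z'\|}.$$
Since $\|\Sigma^{1/2}e\|=\sqrt k$, it follows that $\|v_\pm(y)-v_\pm(e)\|\le2\|y-e\|/\sqrt k\le\varepsilon/2$. Combining this with (9) proves (H3). ∎

**Corollary 1.** Fix $c$, $D\ge3/c$ and $\gamma$. With private costs, the least worst-case number of failures of a deterministic learner is

- infinite if $\gamma\le1/c$;
- $\exp(\Theta(d))$ as $d\to\infty$ if $1/c<\gamma<\gamma_{\rm priv}$;
- bounded independently of $d$ if $\gamma>\gamma_{\rm priv}$.

In the middle range, a deterministic learner with a mistake bound of $\exp(o(d))$ causes $\exp(\Omega(d))$ positive agents to manipulate on some sequence.

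*Proof.* The three cases follow from Proposition 1(b), Theorem 2(a), Proposition 2 and Theorem 1(b). A negative agent who manipulates is misclassified. So every failure that is not a mistake is a manipulation by a positive agent. ∎

Learners with such a mistake bound exist by Proposition 1(c). A classifier with no failures at all exists by Proposition 1(a).

**Remark 2.** Theorem 2 also holds for randomized learners, with probability at least $1/2$, if each agent may be selected after the classifier is announced. Indeed, the run against the script is still independent of $\xi$. By Fubini's theorem, some fixed $\xi$ allows the script to be realized for $T$ rounds with probability at least $1/2$ over the learner's coins. If the condition $|\xi^\top y_t|\le\delta$ ever fails, we present $q_+$ from then on.

### 5.3 Fixed dimension

When every agent may have its own norm, the exponent in Proposition 2 is optimal.

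**Theorem 3.** Let $d\ge2$, $D\ge5/c$ and $\gamma=(1+\eta)/c$ with $0<\eta\le1/4$. With private costs, every deterministic learner has at least $\lfloor(4\eta)^{-(d-1)}\rfloor$ failures on some sequence.

*Proof.* After rescaling, $D\ge5/2$ and $\gamma=1/2+\varepsilon$, where $\varepsilon=\eta/2$. Put
$$a=\frac65,\qquad q_\pm=\pm ae,\qquad b_*=\frac12-2\varepsilon,\qquad W=\Big\{w:\|w\|=1,\ e^\top w\ge\frac{12}{13}\Big\}.$$
For every $y_*\in W$ we have $a\,e^\top y_*>1$, and therefore $f(q_+)\ge\gamma$ and $f(q_-)\le-\gamma$.

*The script.* Suppose that the announced classifier fails on an agent at $q_+$ or $q_-$ with cost $c\|\cdot\|$. Then the script presents that agent, whose report does not depend on $y_*$.

Otherwise we call the round *central*. In a central round $y\ne0$ and
$$1-a\,e^\top y<\theta\le a\,e^\top y.$$
Hence $e^\top y>5/12$, and the announced hyperplane contains a point $r=xe$ with $|x|\le a$. The script reports $r$, with label $-1$ if $x\le0$ and $+1$ otherwise. Since $5/12>5/13$ and $\arccos(5/13)+\arccos(12/13)=\pi/2$, we also have $w^\top y>0$ for all $w\in W$.

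*The choice of $y_*$.* Run the learner against the script for $T=\lfloor(8\varepsilon)^{-(d-1)}\rfloor$ rounds. For each central round, remove from $W$ the cap of angular radius $\psi=\arcsin(3\varepsilon)$ around $y_t$. This cap lies in the ball of radius $3\varepsilon$ centered at $(\cos\psi)y_t$.

The projection of $W$ onto $e^\perp$ is a $(d-1)$-dimensional ball of radius $5/13$, and
$$T(3\varepsilon)^{d-1}\le(3/8)^{d-1}<(5/13)^{d-1}.$$
Comparing the volumes of the projections shows that some $y_*\in W$ is never removed. Fix it.

*The agents.* Consider a central round. The agent will have cost $N_{u,k}$ for a unit vector $u$ with $u^\top y>0$, and true features $A=r-v(y)$. Then $\|A\|\le11/5\le D$, and by (2) the agent manipulates and reports $r$. By (6), $v(y)\to u$ as $k\to0$.

If $x\le0$, take $u=y_*$. For small $k$ we have $y_*^\top v(y)\ge1-\varepsilon$, so
$$f(A)\le b_*-1+\varepsilon=-\gamma.$$

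If $x>0$, let $p=y_*-(y_*^\top y)y$. The angle between $y$ and $y_*$ lies in $(\psi,\pi/2)$, so $\|p\|>3\varepsilon$. Tilting $-p/\|p\|$ slightly toward $y$ gives a unit vector $u$ with $u^\top y>0$ and $y_*^\top u<-3\varepsilon$. For small $k$,
$$f(A)\ge b_*+3\varepsilon=\gamma.$$

Thus all $T$ scripted rounds are realized by agents satisfying Assumptions 1 and 2, and each is a failure. ∎

## 6 Conclusion

For deterministic linear learners, the margin needed for a dimension-free bound on mistakes and manipulations depends on whether agents share a cost. It is $1/c$ for one unknown norm with shared tie-breaking. For $D\ge3/c$, it rises to $(2/c)/(1+(cD)^{-2})$ with two unknown norms, and further norms raise it no higher. The condition of Shen et al. (2024) can thus be halved in their model, while $2/c$ is the limiting threshold for private costs as $D\to\infty$.

We have not determined the growth rate exactly at $\gamma_{\rm priv}$, or at $\gamma_\kappa$ for $\kappa>2$. Our exponential lower bounds do not cover i.i.d. agents, nonlinear classifiers, or randomized learners facing agents fixed in advance.
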